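# No finite palette suffices for coloring graph neural networks across graph sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coloring the nodes of a graph, and maximizing over colorings, makes message passing neural networks universal on graphs of bounded size. We ask how many colors are needed when one network must handle bounded-degree graphs of all sizes. With an unbounded palette, one hop suffices to approximate every parameter that is continuous for local-global convergence. Our main theorem is that no finite palette suffices, whatever the depth. For every $q\ge2$ we construct two sequences of connected graphs of maximum degree 3 whose $q$-colorings have asymptotically the same statistics at *every* radius, and which are separated at a constant radius by $q^{O(1)}$ colors. The case $q=2$ gives a negative answer to a question of Hatami, Lovász and Szegedy. The proof hides the solution of a constraint problem from all $q$-colorings at once, and uses no complexity assumption.

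## 1 Introduction

Universal approximation theorems describe what an architecture can represent. Message passing neural networks (MPNNs) are not universal, since they are limited by the Weisfeiler–Lehman test (Xu et al., 2019; Morris et al., 2019). Dasoulas et al. (2020) proposed a simple remedy, the Colored Local Iterative Procedure (CLIP): color the nodes, run an MPNN, and take a maximum over colorings. Their analysis bounds the size of the graphs and uses up to one color per node. They close by asking how approximation depends on the amount of coloring and on the number of hops.

This question matters most when the same network is applied to larger and larger graphs. One may hope that depth can replace colors. On a graph of large girth, a node sees exponentially many bits within a few hops, so one bit per node might carry all the information that a large palette does. We show that this hope is false. Our contributions are: 1) we identify the functions that CLIP approximates uniformly over all large graphs of bounded degree, and show that one hop suffices; 2) we prove that every finite palette loses some of these functions, at any depth and already for maximum degree 3; 3) we deduce that local-global convergence of graphs cannot be defined with two colors, or with any fixed number of colors. The first result mostly combines known ideas. The second is the main result.

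Section 2 discusses earlier work. Section 3 defines universality across graph sizes and establishes it for CLIP. Section 4 states the limitation of finite palettes, and Section 5 gives the construction behind it. The detailed proofs are in the appendices.

## 2 Related works

Symmetry-breaking extensions of MPNNs fall into two groups. 1) *Averaging methods* use random identifiers or features (Murphy et al., 2019; Sato et al., 2021; Abboud et al., 2021). Nerem et al. (2026) study them uniformly across sizes. They show that continuous features can be quantized, with a palette depending on the target. They also prove non-universality, and a strict color hierarchy for a fixed number of random trials. 2) *Maximizing methods*, such as CLIP, can select exponentially rare colorings. Lower bounds on the number of trials do not apply to them.

Local-global convergence was introduced by Bollobás and Riordan (2011) and developed by Hatami, Lovász and Szegedy (2014). Its definition ranges over all radii and all numbers of colors. Hatami et al. noted that one color gives the weaker local convergence of Benjamini and Schramm (2001), and left open whether two colors suffice.

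Related hierarchies are known for exact problems. Otto (1995) proved one for the number of monadic quantifiers, and Balliu et al. (2024) proved limits of constant-size local advice under the Exponential Time Hypothesis. The usual hard instances of Cai, Fürer and Immerman (1992) do not settle our question, because a bounded palette can already select a solution of their parity constraints.

Our proof uses constraint systems in the style of Tanner (1981) and Sipser and Spielman (1996), the entropy functional behind Bowen's $f$-invariant (2010a, 2010b), and the discrepancy method of Bilu and Linial (2006). First-moment entropy inequalities for colorings of random graphs appear in Backhausz and Szegedy (2018). Rewiring a graph after it has been colored goes back to Ajtai and Fagin (1990). The new difficulty is that a single graph must imitate *all* colorings of the other, and conversely. This takes an unbounded number of rewirings, so their errors must not accumulate.

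## 3 Universal representations across graph sizes

### 3.1 Notations and basic assumptions

Graphs are finite and simple, have no node attributes, and have maximum degree at most $\Delta$. Colorings need not be proper. Logarithms are natural.

The *$r$-statistic* of a coloring is the law of the isomorphism type of the colored ball of radius $r$ around a uniform root. Let $\mathcal S_{r,q}(G)$ be the set of $r$-statistics of all $q$-colorings of $G$. Let $\delta_{r,q}(G,H)$ be the Hausdorff distance, in total variation, between $\mathcal S_{r,q}(G)$ and $\mathcal S_{r,q}(H)$.

A sequence of graphs converges *local-globally* if it is Cauchy for every $\delta_{r,q}$. Its limit $\xi$ is the family of limit sets $\mathcal S_{r,q}(\xi)$. Let $\mathbf X_\Delta$ be the space of limits of sequences whose sizes tend to infinity. It is a closed subset of a countable product of compact metric spaces, hence compact and metrizable.

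A graph function $f$ *extends continuously* if there is a continuous $\tilde f$ on $\mathbf X_\Delta$ with $f(G_n)\to\tilde f(\xi)$ whenever $G_n\to\xi$ and $|G_n|\to\infty$. Examples are the independence number, the maximum cut and the minimum bisection, each divided by the number of nodes. For two such functions, compactness gives
$$\limsup_{|G|\to\infty}|f(G)-g(G)|=\|\tilde f-\tilde g\|_\infty .$$

**Definition 1.** A class of graph functions is *universal across sizes* if its members extend continuously and their extensions are dense in $\mathcal C(\mathbf X_\Delta,\mathbb R)$.

### 3.2 Colored networks

We use the architecture of Dasoulas et al., with a mean in the readout so that outputs stay bounded:
$$x^c_{i,0}=c_i,\qquad x^c_{i,t+1}=\psi^{(t)}\Big(x^c_{i,t},\sum_{j\sim i}\varphi^{(t)}(x^c_{j,t})\Big),\qquad x_G=\psi\Big(\max_c\frac1n\sum_{i=1}^n x^c_{i,T}\Big).$$
The maps are multi-layer perceptrons (MLPs) with a continuous non-polynomial activation, and do not depend on $n$. The maximum is coordinate-wise. We call each of its coordinates a *head*.

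In *$\infty$-CLIP*, $c$ ranges over all bijections from the nodes to $\{1/n,2/n,\dots,1\}$. In a *$q$-color network*, $c$ ranges over all maps to a fixed palette of size $q$.

### 3.3 One hop is enough

**Theorem 1.** *Every $\infty$-CLIP network extends continuously to $\mathbf X_\Delta$, and those with $T=1$ are universal across sizes.*

The proof (Appendix A) applies the separability criterion of Dasoulas et al. Because colorings are permutations, the network can prescribe the frequencies of labels, as in the microcanonical energies of Borgs et al. (2012). One hop then checks that the labels are consistent. That radius-one statistics determine a local-global limit is due to Backhausz and Szegedy (2022); we include the argument for completeness.

## 4 Limitations of finite palettes

By Theorem 1, colors can replace depth entirely. The converse fails.

**Theorem 2.** *There are absolute constants $r_0$ and $K$ with the following property. For every $q\ge2$ there are connected graphs $G_m,H_m$ of maximum degree 3, with $|G_m|=|H_m|\to\infty$, such that*
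$$\delta_{r,q}(G_m,H_m)\to0\quad\text{for every }r,\qquad\text{but}\qquad\delta_{r_0,q^K}(G_m,H_m)\ge\tfrac1{10}\quad\text{for every }m.$$

**Corollary 1.** *For every $q$ and $\Delta\ge3$, $q$-color networks are not universal across sizes. There is a one-hop $\infty$-CLIP network $f$ such that every $q$-color network $g$, of any depth and width, satisfies $\limsup_{|G|\to\infty}|f(G)-g(G)|\ge1$.*

*Proof.* Along a subsequence, $G_m\to\xi$ and $H_m\to\xi'$ with $\xi\ne\xi'$. Each head of $g$ is the maximum of a linear functional over $\mathcal S_{T,q}$, so $\tilde g(\xi)=\tilde g(\xi')$. Theorem 1 provides $f$ with $|\tilde f(\xi)-\tilde f(\xi')|\ge2$. ∎

**Corollary 2.** *For every $q$, some sequence of graphs of maximum degree 3 is Cauchy for $\delta_{r,q}$ at every radius $r$, but does not converge local-globally.*

*Proof.* Interleave the two convergent subsequences. ∎

**Remark 1.** The degree bound is optimal. Graphs of maximum degree 2 are hyperfinite, and for hyperfinite sequences local convergence implies local-global convergence (Hatami et al., 2014).

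## 5 Hiding a solution from every coloring

We build two constraint systems, one satisfiable and one far from satisfiable, and then encode them as graphs. Each node must guess a codeword that is too long to fit in a color.

### 5.1 Systems and codes

Put $\epsilon=10^{-7}$ and $\lambda=\epsilon/20$. Fix an absolute constant $d$, large enough for Lemma 4 below, such that $\lambda d\ge8$ is an integer. Put $\kappa=\lambda d+3$, so that $\kappa\le\epsilon d/10$. Let $\Sigma$ be an alphabet whose size $Q$ is a sufficiently large fourth power, and let $\ell=\log Q$.

**Lemma 1.** *There are disjoint sets $C_0,C_1\subset\Sigma^d$, each of size $Q^\kappa$, with the following properties, where $C=C_0\cup C_1$.*

- **(C1)** *Every $L\subseteq C$ with $|L|\le Q^{1/2}$ satisfies $\sum_{j=1}^d|\{x(j):x\in L\}|\ge(1-\epsilon)d|L|$.*
- **(C2)** *For uniform $x\in C_i$, each $x(j)$ is uniform. For $j\ne j'$, each value of $(x(j),x(j'))$ has probability $(1\pm1/d)Q^{-2}$.*
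- **(C3)** *Every product set $\Pi\subseteq\Sigma^d$ satisfies $|C_i\cap\Pi|\le\max(6Q^{\kappa-d}|\Pi|,\,Q^{3/2})$.*

A *system* $S$ is a bipartite multigraph, with sides $0$ and $1$, whose edges are partitioned into $d$ perfect matchings. The neighbor of $a$ in matching $j$ is $a^j$, and we call $(a,j)$ a *port*. The system with two nodes is $S_0$. Expectations are over a uniform port unless stated otherwise, and $\|u\|^2=\mathbb E\,u(a)^2$.

An *assignment* gives each node $a$ on side $i$ a word $x_a\in C_i$. It *satisfies* the edge at $(a,j)$ if $x_a(j)=x_{a^j}(j)$. A *partial* assignment may leave nodes blank, and edges at blank nodes are not satisfied. A *fractional* assignment gives $a$ a vector $p_a\in\mathbb R_+^{C}$ supported on $C_i$, with $\|p_a\|_1\le1$. Fractional assignments are the convex combinations of partial ones.

For a coloring $c$ of the nodes, the *views* are
$$P^0_a=(\text{side of }a,\ c_a),\qquad P^{r+1}_a=\big(P^r_a,\ (P^r_{a^j})_{j\le d}\big).$$
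Let $\mathcal V_{r,q}(S)$ be the set of laws of $P^r_a$, over all $q$-colorings.

### 5.2 Good covers

A *cover* $S'\to S$ of degree $n$ is an $n$-to-one map $a\mapsto\bar a$ that preserves sides and commutes with the matchings. Colorings pull back with their views, so $\mathcal V_{r,q}(S)\subseteq\mathcal V_{r,q}(S')$. A *uniform cover* replaces each edge of $S$ by an independent uniform perfect matching between two fibers. For a function $p$ on $S'$, let $\bar p$ be its average over fibers, regarded as a function on either system.

Attach to each port of $S$ a partial permutation matrix $\tau_{\bar a,j}$ on a finite set $\Omega$. This is a 0/1 matrix with at most one 1 in each row and column. For $\mathbb R^\Omega$-valued functions on $S'$, put
$$B^\tau(p,p')=\mathbb E\,p_a^\top\tau_{\bar a,j}\,p'_{a^j},\qquad \operatorname{disc}^\tau(p,p')=B^\tau(p,p')-B^\tau(\bar p,\bar p')=B^\tau(p-\bar p,\,p'-\bar p').$$

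**Definition 2.** A cover is *$\theta$-mixing* if, for all $\tau$:

- **(M1)** $|\operatorname{disc}^\tau(u,u')|\le\theta\|u\|\|u'\|$ for all real functions $u,u'$, when $|\Omega|=1$;
- **(M2)** $|\operatorname{disc}^\tau(p,p')|\le\theta$ for all fractional assignments $p,p'$, when $\Omega=C$.

Given a partial assignment $x$, a port $(a,j)$ of a non-blank node is *light* if less than a fraction $Q^{-1/4}$ of the nodes $b$ in the fiber of $a$ have $x_b(j)=x_a(j)$. A cover is *good* if it is $\lambda$-mixing and:

- **(L)** for every partial assignment, at most a fraction $2\epsilon$ of the edges are satisfied and have a light port.

A system is *tame* if it is obtained from $S_0$ by a finite chain of good covers.

**Lemma 2.** *A uniform cover of a fixed system, of even degree $n\to\infty$, is good with probability tending to one.*

The construction rests on two propositions. The first bound does not depend on the length of the chain.

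**Proposition 1.** *A tame system is connected, and none of its assignments satisfies more than $3/4$ of the edges.*

The proof (Appendix D) finds a quadratic inequality for fractional assignments that passes to good covers with no loss.

**Proposition 2.** *There is an absolute constant $K_0$ such that the following holds for $q\ge2$ and $Q=q^{K_0}$. Let $S$ be tame, with at least $4/\lambda$ nodes, and let $r\ge0$. For every large $n$ divisible by $2Q^\kappa$, there is a connected cover $S^\star\to S$ of degree $n$ such that:*

1. *some assignment satisfies every edge of $S^\star$;*
2. *each element of $\mathcal V_{r,q}(S^\star)$ belongs to $\mathcal V_{r,q}(S')$ for some good cover $S'\to S$.*

The proof (Appendix E) plants a solution at random. It shows that the views of a $q$-coloring expose only a small part of this solution, at any radius. As a result, so many covers reproduce these views that one of them is good.

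### 5.3 Proof of Theorem 2

Put $q'=q^{2d+5}$ and $Q=(q')^{K_0}$. Fix $r$ and $\eta>0$, and write $\mathcal V=\mathcal V_{r,q'}$.

**Saturation.** A uniform cover of $S_0$ has a bounded expected number of cycles of each length. By Lemma 2 there is therefore a tame system $S$, with at least $4/\lambda$ nodes, in which all but a fraction $\eta$ of the balls of radius $r$ are trees. Covers inherit this property of the balls.

As long as some good cover $S'\to S$ has an element of $\mathcal V(S')$ at distance more than $\eta$ from $\mathcal V(S)$, replace $S$ by $S'$. The elements gained are pairwise $\eta$-separated in a finite-dimensional simplex, so the process stops.

Apply Proposition 2 to the final $S$ to get $S^\star$. Let $S^\circ$ be a good cover of $S$ of the same degree. Both $\mathcal V(S^\star)$ and $\mathcal V(S^\circ)$ contain $\mathcal V(S)$ and lie in its $\eta$-neighborhood. Hence they are at Hausdorff distance at most $\eta$. The system $S^\star$ is satisfiable, while $S^\circ$ is tame.

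**Encoding.** Replace each node $a$ by the following gadget. Take a path $v_1\cdots v_d$, with a new vertex $w_j$ joined to each $v_j$. Attach a leaf to $v_1$. Join $v_d$ by one edge to a new cycle, of length 3 on side 0 and length 4 on side 1. Finally, add the *link* $w_j(a)\,w_j(a^j)$ for each edge of the system. This turns $S^\star$ and $S^\circ$ into connected simple graphs $G$ and $H$ of equal size and maximum degree 3.

Gadgets have $2d+4$ or $2d+5$ vertices, so $q$-colorings of the graph are described by $q'$-colorings of the system. Suppose the ball of radius $r$ at $a$ is a tree. Then $P^r_a$ determines the colored ball of radius $r$ at each vertex of the gadget of $a$. It follows that $\delta_{r,q}(G,H)=O(\eta)$. Taking $r=m$, $\eta=1/m$ and covers of degree at least $m$ proves the first assertion.

The links are exactly the edges that join two vertices of degree 2 and lie on no cycle of length at most 4. Thus gadgets, sides and ports can be read from uncolored balls of constant radius. With $Q^\kappa=q^K$ colors, interpret the color of each leaf as a word of the appropriate $C_i$.

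Consider the event that the root is an endpoint of a link whose edge is satisfied. It depends on a colored ball of some absolute radius $r_0$. For one coloring of $G$ it has probability $\rho=2d/(4d+9)\ge2/5$. For every coloring of $H$ it has probability at most $3\rho/4$, by Proposition 1. The gap is at least $1/10$. ∎

## 6 Conclusion

Across graph sizes, the two resources of CLIP are not interchangeable. An unbounded palette makes one hop universal, whereas unbounded depth does not make any finite palette universal. Each polynomial enlargement $q\mapsto q^K$ of the palette adds functions that no depth could approximate before.

The constants in the construction are very large, so the result says nothing about benchmark-sized graphs. We do not know whether $q+1$ colors always beat $q$ colors. We also leave open the power of sampling $2^{O(n)}$ colorings from an unbounded palette.

## A Proof of the universality of CLIP across sizes

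*Proof of Theorem 1.* **Continuity.** There are finitely many balls of radius $T$, and on each of them the root's output is uniformly continuous in the colors. Given $\eta>0$, for large $q$ a head is therefore within $\eta+o(1)$ of the maximum of a fixed linear functional of the $T$-statistic, taken over $q$-colorings with class sizes as equal as possible.

Suppose $\delta_{T,q}(G_n,H_n)\to0$ and both sizes tend to infinity. Such a coloring of one graph is matched by a coloring of the other with proportions $1/q+o(1)$. Recoloring a vanishing fraction of the nodes equalizes its classes and changes its statistic by $o(1)$. The values of the head on $G_n$ and $H_n$ thus differ by at most $2\eta+o(1)$. Heads are bounded, so they extend continuously, and so do networks.

Dasoulas et al. (Corollary 1) show that a class of continuous representations that is stable under concatenation and separates points becomes universal when composed with MLPs. Concatenation holds because the maximum is coordinate-wise. It remains to prove separation. Assume that all one-hop heads agree at $\xi$ and $\xi'$, and let $G_n\to\xi$, $H_n\to\xi'$. By uniform approximation, heads built from arbitrary continuous $\varphi^{(0)},\psi^{(0)}$ agree as well.

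**Trees.** The *depth-$s$ tree* of a node in a colored graph is the rooted colored tree of walks of length at most $s$ from that node. Fix $s\ge1$. Suppose that some colorings of $G_n$, with a fixed palette, have tree distributions converging to $\nu$. We claim that the same holds for $H_n$.

Divide $[0,1]$ into intervals of lengths $\nu(\theta)$, one for each tree $\theta$. Every CLIP coloring then gives each node a *claimed* tree, with frequencies $\nu+o(1)$. Call a node *consistent* if the subtrees below the root of its claim are, as a multiset, the depth-$(s-1)$ truncations of its neighbors' claims.

For any $\eta>0$, continuous functions compute in one hop a number in $[0,1]$ that equals the indicator of consistency unless a color involved is within $\eta$ of an interval endpoint. In every CLIP coloring, this exception concerns a fraction $O(\eta)+o(1)$ of the nodes. The resulting head is at least $1-O(\eta)$ at $\xi$, hence also at $\xi'$.

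If all nodes within distance $s$ of $v$ are consistent, induction on the depth shows that the claim of $v$ is its true tree, for the coloring given by the roots of the claims. Letting $\eta\to0$ slowly proves the claim.

**Balls.** Let $\mu\in\mathcal S_{r,q}(\xi)$, and take colorings of $G_n$ whose statistics tend to $\mu$. Refine them, with a bounded palette, to be injective on every ball of radius $s=r+1$. Pass to a subsequence on which their tree distributions converge, and transfer the limit to $H_n$.

The size of a ball of radius $s$ is at least the number of distinct colors in the depth-$s$ tree, with equality exactly when the coloring is injective on the ball. So the mean size of such balls at $\xi'$ is at least that at $\xi$. By symmetry the means are equal. The transferred colorings are therefore injective on all but a vanishing fraction of these balls.

On an injectively colored ball of radius $r+1$, the colored ball of radius $r$ is recovered from the tree by identifying equal colors. Hence $\mu\in\mathcal S_{r,q}(\xi')$. By symmetry, $\xi=\xi'$. ∎

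## B The code

In this appendix and in terms written $O(\log\ell)$, implicit constants depend only on $d$.

*Proof of Lemma 1.* Index each of $C_0,C_1$ by a set of size $Q^\kappa$. Independently for each side and coordinate, choose a uniform map to $\Sigma$ among those taking all values equally often.

For (C1), reveal the symbols of $s\le Q^{1/2}$ indices one at a time. Each repeats an earlier symbol in its coordinate with conditional probability at most $2Q^{-1/2}$. The failure probability is at most
$$\sum_{s\ge1}\big(2Q^\kappa\,2^d\,(2Q^{-1/2})^{\epsilon d}\big)^s=o(1).$$
In particular the words are distinct, and any two agree in at most $2\epsilon d$ coordinates.

For the other properties, first choose all symbols independently. By Chernoff's bound, the pair counts in (C2) fail with probability $\exp(-\Omega(Q^2))$. A given product set violates (C3) with probability at most $2^{-Q^{3/2}}$, and there are at most $2^{dQ}$ product sets. The maps are balanced with probability $\exp(-O(Q\log Q))$, so the failure probabilities remain $o(1)$ after conditioning on this event. ∎

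The next lemma says that, until a word is nearly determined, the information about its separate symbols adds up to essentially no more than the information about the word.

**Lemma 3.** *If a random $x\in C_i$ takes each value with probability at most $\alpha$, then*
$$\sum_j\big(\ell-\mathsf H(x(j))\big)\le\kappa\ell-\mathsf H(x)+\alpha Q^2+O(\log\ell).$$

*Proof.* For each $j$, partition $\Sigma$ into $O(\ell)$ cells according to the law of $x(j)$. Symbols of probability at most $1/Q$ form one cell, and the others are grouped dyadically. A symbol of probability $\rho$ lies in a cell of size at most $2/\rho$. Let $\Pi$ be the product of cells containing $x$. It takes $O(\ell)^d$ values, and
$$\sum_j\mathsf H(x(j))\ge\mathbb E\log|\Pi|-d\log2,\qquad \mathsf H(x)\le\mathbb E\log|C_i\cap\Pi|+O(\log\ell).$$
When $|C_i\cap\Pi|>Q^{3/2}$, (C3) gives
$$d\ell-\log|\Pi|\le\kappa\ell-\log|C_i\cap\Pi|+\log6 .$$
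Otherwise this inequality holds with $d\ell$ added on the right. The latter case has probability at most $\alpha Q^{3/2}O(\ell)^d$, so it contributes at most $\alpha Q^2$. Take expectations. ∎

## C Random covers

We use Lemma 3.3 of Bilu and Linial (2006). Let $A$ be a real symmetric matrix with zero diagonal, whose rows have $\ell_1$ norm at most $D$. If $|u^\top Av|\le\alpha\|u\|_2\|v\|_2$ for all 0/1 vectors $u,v$, where $0<\alpha\le D$, then $A$ has operator norm $O(\alpha(1+\log(D/\alpha)))$.

In the next lemma, partial and fractional assignments take their values in $\Omega$.

**Lemma 4.** *Fix $\gamma>0$ and a finite set $\Omega$. Let $|X|=|Y|=N$. For each $j\le d$, take a bijection $\pi_j:X\to Y$, partial permutation matrices $(\tau_{a,j})_{a\in X}$ on $\Omega$, and a partition of $X$ into classes of even size at least $\gamma N$. Let the $\sigma_j$ be independent uniform permutations preserving the respective classes, and put*
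$$M(p,p')=\sum_{j\le d}\sum_{a\in X}p_{\sigma_ja}^\top\,\tau_{a,j}\,p'_{\pi_ja}.$$
*If $d$ exceeds an absolute constant, the following hold with probability $1-o(1)$ as $N\to\infty$, uniformly in the data.*

1. *$|(M-\mathbb EM)(p,p')|\le\lambda dN/4$ for all fractional assignments.*
2. *If $|\Omega|=1$, the matrix $M-\mathbb EM$ has operator norm at most $\lambda d/4$.*

*Proof.* For a bilinear form $M$, let $\|M\|_*$ be the maximum of $|M(p,p')|/s$ over partial assignments with $s\ge1$ non-blank elements in $X\sqcup Y$. We first show that $\|M-\mathbb EM\|_*\le2d^{2/3}$ with probability $1-o(1)$.

**Symmetrization.** Let $\mu_j$ be a uniform perfect matching within the classes of the $j$-th partition, and define
$$M'(p,p')=\sum_j\sum_{\{a,b\}\in\mu_j}(p_{\sigma_ja}-p_{\sigma_jb})^\top\big(\tau_{a,j}p'_{\pi_ja}-\tau_{b,j}p'_{\pi_jb}\big).$$
The partner of $a$ is uniform among the other elements of its class. Hence $\|\mathbb E_\mu M'-(M-\mathbb EM)\|_*=O(d/\gamma N)$. Also $\|M'\|_*\le2d$. By Jensen's inequality for the convex function $(\|\cdot\|_*-d^{2/3})_+$, it suffices to show, for fixed $\mu$, that $\|M'\|_*\le d^{2/3}$ with probability $1-o(1)$.

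Exchanging the values of $\sigma_j$ on a pair negates the corresponding term. We may therefore multiply the terms by independent uniform signs. Each term has absolute value at most 2 on partial assignments.

Define a graph $\Gamma$ on $(X\sqcup Y)\times\Omega$ as follows. Whenever $\{a,b\}\in\mu_j$ and $\tau_{a,j}(\omega,\omega')=1$, join $(\pi_ja,\omega')$ to $(\sigma_ja,\omega)$ and to $(\sigma_jb,\omega)$. This graph has maximum degree at most $2d$ and does not depend on the signs. A partial assignment is a vertex subset of $\Gamma$, and $M'$ is additive over its connected components. So it suffices to treat connected partial assignments.

**Large components.** There are at most $2N|\Omega|(2ed)^s$ connected sets of size $s$. Each involves at most $ds$ nonzero terms. By Hoeffding's inequality, $|M'|>d^{2/3}s$ has probability at most $2\exp(-d^{1/3}s/8)$. For large $d$, the union bound over $s\ge\log N$ is $o(1)$.

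**Small components.** Let $U\subset X\sqcup Y$ have size $s<\log N$. For $v\in U\cap X$, call $(v,j)$ a *hit* if $\pi_j$ sends $\sigma_j^{-1}v$ or its $\mu_j$-partner into $U$. Revealed one at a time, each is a hit with conditional probability at most $4s/\gamma N$. Some such $U$ has $2s$ hits with probability at most
$$\sum_{1\le s<\log N}(2N)^s\,2^{ds}\,(4s/\gamma N)^{2s}=o(1).$$
Otherwise $|M'|\le4s\le d^{2/3}s$ on all small components.

**Conclusion.** By convexity, $|M-\mathbb EM|\le4d^{2/3}N$ on fractional assignments, which proves (1). If $|\Omega|=1$, then for $I\subseteq X$ and $J\subseteq Y$,
$$|(M-\mathbb EM)(1_I,1_J)|\le\min\big(4d^{2/3}\max(|I|,|J|),\ 2d\min(|I|,|J|)\big)\le3d^{5/6}\sqrt{|I||J|}.$$
Apply the Bilu–Linial lemma to the symmetric matrix with off-diagonal blocks $M-\mathbb EM$ and its transpose. It gives operator norm $O(d^{5/6}\log d)$, which proves (2). ∎

*Proof of Lemma 2.* Apply Lemma 4 with the fibers as classes, to each of the finitely many $\tau$ and to the ports of each side. The expectation of $B^\tau(p,p')$ over the cover is $B^\tau(\bar p,\bar p')$. So the cover $S'$ is $\lambda/4$-mixing with probability $1-o(1)$.

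For (L), fix a partial assignment. Lightness does not depend on the matchings. Let $E=d|S'|/2$ be the number of edges. If (L) fails, then more than $\epsilon E$ ports on one side are matched to light ports with the same symbol.

A port has at most $nQ^{-1/4}$ such partners. Over one edge of the base, $s$ prescribed ports all find one with probability at most
$$\frac{(nQ^{-1/4})^s}{n(n-1)\cdots(n-s+1)}\le(eQ^{-1/4})^s.$$
Since $\kappa\le\epsilon d/10$ and $\epsilon d\ge160$, for large $Q$ we get
$$\Pr[\text{(L) fails}]\le2\,(Q^\kappa+1)^{|S'|}\,2^{E}\,(eQ^{-1/4})^{\epsilon E}\le e^{-\ell|S'|}.\tag{1}$$
∎

**Lemma 5.** *A system obtained from $S_0$ by a chain of $\lambda$-mixing covers is connected. For all $u,u'\ge0$ it satisfies*
$$\mathbb E\,u(a)u'(a^j)\le2\,\mathbb Eu\,\mathbb Eu'+\lambda\|u\|\|u'\|.$$

*Proof.* The normalized adjacency operator commutes with averaging over the fibers of each level of the chain. It thus preserves the orthogonal decomposition into differences of successive averages. On each difference space its norm is at most $\lambda$, by (M1). The remaining space consists of the functions constant on each side, and contributes at most $2\,\mathbb Eu\,\mathbb Eu'$. The eigenvalue 1 is simple, so the system is connected. ∎

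## D Tame systems are far from satisfiable

Define the symmetric bilinear form
$$B(p,p')=\mathbb E\sum_{x,x'\in C}p_a(x)\,p'_{a^j}(x')\,\mathbf 1\{x(j)=x'(j)\}.$$
For a partial assignment $x$, the fraction of satisfied edges is $B(x,x)$.

**Lemma 6.** *In a good cover, all fractional assignments satisfy $|B(p,p')-B(\bar p,\bar p')|\le11\epsilon$.*

*Proof.* The difference is the average of two expressions $B(y,y)-B(\bar y,\bar y)$, where $y$ equals $p$ on one side and $p'$ on the other. Such an expression is linear in each side of $y$. It therefore suffices to bound it for a partial assignment $x$.

In each fiber, order the words by decreasing frequency, breaking ties arbitrarily. A port $(a,j)$ of a non-blank node is *leading* if $x_a$ is the first word with symbol $x_a(j)$ at coordinate $j$. It is *bad* if it is neither leading nor light. We claim that at most a fraction $4\epsilon$ of the ports in each fiber are bad.

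Let $n_i$ be the number of coordinates at which the $i$-th word does not lead. By (C1), $\sum_{i\le s}n_i\le\epsilon ds$ for $s\le Q^{1/2}$. The frequencies decrease, so by summation by parts the first $Q^{1/2}$ words account for a bad fraction at most $\epsilon$.

Every later word has frequency at most $Q^{-1/2}$. Each coordinate has at most $Q^{1/4}$ symbols that are not light. If $s\le Q^{1/2}$ words each have at least $2\epsilon d$ such symbols, (C1) gives
$$(1-\epsilon)ds\le dQ^{1/4}+(1-2\epsilon)ds.$$
So there are at most $Q^{1/4}/\epsilon$ such words. The later words thus account for a bad fraction at most $2\epsilon+Q^{-1/4}/\epsilon\le3\epsilon$. This proves the claim.

On each base edge, let $\tau$ pair the leading words of the two fibers that carry the same symbol. Then $B^\tau(x,x)$ counts the satisfied edges with two leading ports. Every other satisfied edge has a light port or a bad port. Hence, by (L),
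$$0\le B(x,x)-B^\tau(x,x)\le2\epsilon+8\epsilon.$$
For $\bar x$ the two endpoints are drawn independently from their fibers, and the same reasoning gives
$$0\le B(\bar x,\bar x)-B^\tau(\bar x,\bar x)\le2Q^{-1/4}+8\epsilon.$$
By (M2), the difference to be bounded is at most $10\epsilon+\lambda$. ∎

*Proof of Proposition 1.* Connectivity follows from Lemma 5. We show by induction along the chain that every fractional assignment satisfies
$$B(p,p)\le\tfrac12\,\mathbb E\|p_a\|_1+\tfrac14\,\mathbb E\|p_a\|_2^2.\tag{2}$$
For an assignment, the right side is $3/4$. Inequality (2) holds on $S_0$, because distinct words agree in at most $2\epsilon d$ coordinates.

Assume (2) on $S$, and let $p$ be a fractional assignment on a good cover. The *score* of a word $x$ at a base node $\bar a$ is
$$\frac1d\sum_j\sum_{x'}\bar p_{\bar a^j}(x')\,\mathbf 1\{x'(j)=x(j)\}.$$
At each coordinate, distinct symbols have total mass at most 1. By (C1), the scores of any nine words therefore sum to at most $1+9\epsilon<9/8$. So the list of words with score at least $1/8$ has at most eight elements.

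Write $p=f+g$, where $f_a$ is supported on the list of $\bar a$ and $g_a$ on its complement. Put
$$h=f-\bar f,\qquad s^2=\mathbb E\|h_a\|_2^2,\qquad w=\mathbb E\|g_a\|_1 .$$
Since $B(\bar f,h)=0$,
$$B(p,p)=B(\bar f,\bar f)+B(h,h)+B(g,2\bar f+\bar g)+R,\qquad R=B(g,\,2h+g-\bar g).$$

Number the words in each list, so that $h$ has at most eight scalar components $h_i$. Applying (M1) to each pair of components gives $B(h,h)\le\lambda(\sum_i\|h_i\|)^2\le8\lambda s^2$. By the definition of the lists, $B(g,2\bar f+\bar g)\le2B(g,\bar p)\le w/4$.

We claim that $R\le(w+s^2)/8$. If $w+s^2>10^{-4}$, this follows from Lemma 6, since
$$R=2\big[B(g,f)-B(\bar g,\bar f)\big]+\big[B(g,g)-B(\bar g,\bar g)\big]\le33\epsilon.$$
If $w+s^2\le10^{-4}$, use $\|h_a\|_1\le3\|h_a\|_2$ and Lemma 5:
$$\begin{aligned}R&\le\mathbb E\,\|g_a\|_1\big(2\|h_{a^j}\|_1+\|g_{a^j}\|_1\big)\\&\le2w(6s+w)+\lambda\sqrt w\,(6s+\sqrt w)\le(0.121+4\lambda)(w+s^2).\end{aligned}$$
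This proves the claim.

Applying (2) to $\bar f$ and collecting terms,
$$B(p,p)\le\tfrac12\big(\mathbb E\|\bar f_a\|_1+w\big)+\tfrac14\big(\mathbb E\|\bar f_a\|_2^2+s^2\big).$$
The first bracket is $\mathbb E\|p_a\|_1$. The second is $\mathbb E\|f_a\|_2^2\le\mathbb E\|p_a\|_2^2$. ∎

## E Simulating the colorings of a satisfiable cover

This appendix proves Proposition 2. For a cover of $S$, let $(a,j)$ be a uniform port and $b=a^j$. **All entropies and mutual informations are conditioned on $(\bar a,j)$.** For a labeling $P$ of the nodes, put
$$F(P)=\mathsf H(P_a)-\tfrac d2\,\mathsf I(P_a;P_b).$$
Thus $|S|\,F(P)$ is a sum of entropies over base nodes minus a sum of mutual informations over base edges. This is Bowen's functional, taken relative to $S$.

We use two consequences of Stirling's formula, for a fixed label set. The labelings of an $n$-set with given frequencies number $\exp(n\mathsf H+O(\log n))$. A uniform bijection between two labeled $n$-sets produces a given feasible joint law with probability $\exp(-n\mathsf I+O(\log n))$.

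### E.1 The planted cover

Take fibers of size $n$. Fix an assignment $x$ that uses the words of $C_i$ equally often in each fiber on side $i$. Independently over each base edge, choose a uniform matching among those that $x$ satisfies. Such matchings exist by (C2). Call the result $S^\star$, and write $z=x_a(j)=x_b(j)$.

**Lemma 7.** *Fix a finite label set. With probability $1-o(1)$, the cover $S^\star\to S$ is $\lambda/2$-mixing, and every labeling $P$ satisfies*
$$\tfrac d2\,\mathsf I(P_a;P_b\mid z)\le\mathsf H(P_a\mid x_a)+1.\tag{3}$$

*Proof.* Fix the joint laws of $(P_a,x_a)$ on the fibers and of $(P_a,P_b,z)$ over the base edges. There are polynomially many choices. The expected number of labelings with these laws is at most
$$\exp\Big(|S^\star|\big[\mathsf H(P_a\mid x_a)-\tfrac d2\mathsf I(P_a;P_b\mid z)\big]+O(\log n)\Big).$$
A union bound proves (3).

For mixing, apply Lemma 4 with classes given by the fiber and the symbol $x_a(j)$. It remains to bound the expected discrepancy. By (C2), centered functions $\phi_j$ of the separate symbols of a uniform word satisfy
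$$\mathbb E\Big(\sum_j\phi_j\Big)^2\le2\sum_j\mathbb E\phi_j^2.$$
By duality, every centered function $u$ on a fiber satisfies $\sum_j\|\mathbb E[u\mid x(j)]\|^2\le2\|u\|^2$. The same holds for vector-valued $u$, coordinate by coordinate.

On average over the matchings, the endpoints of an edge are independent given $z$. By Cauchy–Schwarz, the expectation of $\operatorname{disc}^\tau(p,p')$ is at most $\frac2d\|p-\bar p\|\|p'-\bar p'\|$ in absolute value. Finally, $2/d+\lambda/4\le\lambda/2$. ∎

Fix such a cover, for a label set large enough to hold every view of depth at most $r$, or a blank label, together with one extra bit. Lemma 5 applies to $S^\star$, which is therefore connected.

### E.2 An entropy barrier

Given a labeling $P$, call a node $a$ *exposed* if more than a fraction $Q^{-2}$ of the nodes with the same fiber and label carry the word $x_a$. Let $\beta(P)$ be the fraction of exposed nodes.

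**Lemma 8.** *Let $P$ label each node by a blank or by a view of depth at most $r$. If $\beta(P)\le\lambda/2$, then $F(P)\ge\beta(P)\,\ell-O(\log\ell)$. The implicit constant does not depend on $S$, $r$ or $q$.*

*Proof.* Let $e_a$ be the indicator that $a$ is exposed, and write $\beta=\beta(P)$. Put $W=(P,e)$. Then $F(P)\ge F(W)-\log2$.

Consider the law of the word of a uniform node having the same fiber and $W$-label as $a$. Let $D(a)$ be $\kappa\ell$ minus its entropy, and let $D_j(a)$ be $\ell$ minus the entropy of its $j$-th symbol. Then
$$\mathsf I(W_a;x_a)=\mathbb E D(a),\qquad\mathsf I(W_a;z)=\mathbb E D_j(a).$$

If $a$ is exposed, this law is supported on fewer than $Q^2$ words, so $D(a)\ge(\kappa-2)\ell$. Otherwise its atoms are at most $Q^{-2}/\gamma_a$, where $\gamma_a$ is the unexposed proportion of the nodes with the same fiber and $P$-label as $a$. The average over all nodes of $1/\gamma_a$, counted on unexposed nodes only, is at most 1. Lemma 3 gives
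$$\mathbb E\Big[(1-e_a)\sum_jD_j(a)\Big]\le\mathbb E\big[(1-e_a)D(a)\big]+O(\log\ell).\tag{4}$$

By (3) and the chain rule,
$$F(W)\ge\mathbb ED(a)-\tfrac d2\big[\mathsf I(W_a;z)+\mathsf I(W_b;z)-\mathsf I(W_a,W_b;z)\big]-1.\tag{5}$$
Let $D^*\in[0,\ell]$ be $\ell$ minus the entropy of $z$ given the observed values of $(\bar a,j,W_a,W_b)$. Then $\mathsf I(W_a,W_b;z)=\mathbb ED^*$. Since $W_a$ determines $e_a$, concavity of entropy gives $\mathbb E[e_aD^*]\ge\mathbb E[e_aD_j(a)]$, and likewise for $b$. From $1\ge e_a+e_b-e_ae_b$ we obtain
$$\mathbb ED^*\ge\mathbb E[e_aD_j(a)]+\mathbb E[e_bD_j(b)]-\ell\,\mathbb E[e_ae_b].$$
Substituting in (5) and using (4),
$$F(W)\ge\mathbb E[e_aD(a)]-\tfrac d2\,\ell\,\mathbb E[e_ae_b]-O(\log\ell).$$
Lemma 5 gives $\mathbb E[e_ae_b]\le2\beta^2+\lambda\beta\le2\lambda\beta$. Since $\kappa-2-\lambda d=1$, the lemma follows. ∎

Choose $K_0$, a multiple of 4, so large that all earlier requirements on $Q$ hold and that $\log q=\ell/K_0$ plus the error term of Lemma 8 is less than $\lambda\ell/4$.

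**Lemma 9.** *For every $q$-coloring of $S^\star$, the depth-$r$ views satisfy $F(P^r)\ge\log q-\lambda\ell/4$.*

*Proof.* Start from the blank labeling, for which $F=\beta=0$. Reveal the depth-0 views one fiber at a time. This increases $F$ by at most $\log q$ in total.

Then pass from depth $t$ to depth $t+1$ one fiber at a time, for $t=0,\dots,r-1$. These steps do not increase $F$. Indeed, each consists of repeatedly appending to the labels $P_a$ in one fiber a function $Y$ of the label of $a^j$. The entropy of that fiber grows by $\mathsf H(Y\mid P_a)$. The mutual information over the corresponding base edge grows by the same amount, and no other mutual information decreases.

So $F\le\log q$ throughout. By Lemma 8, $\beta$ never lies in $[\lambda/4,\lambda/2]$. Changing the labels in one fiber changes $\beta$ by at most $1/|S|\le\lambda/4$, so $\beta$ cannot jump over this interval. Thus $\beta(P^r)<\lambda/4$, and Lemma 8 gives the stated bound. ∎

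### E.3 Resampling

Fix a $q$-coloring of $S^\star$ and let $P=P^r$. Let $S'$ be a uniform cover of $S$ of degree $nt$, where $t\to\infty$ through even integers. Call a labeling of $S'$ *faithful* if, over each base edge, the labels of the two endpoints have the same joint law as for $P$ on $S^\star$.

A faithful labeling is the depth-$r$ view labeling of the coloring read from its roots. To see this, note that across each port $j$, the $j$-th branch of one label equals the truncation of the other, because this holds in $S^\star$. Now induct on the depth. Consequently a cover has at most $q^{|S'|}$ faithful labelings, and if it has one, then the law of $P$ belongs to $\mathcal V_{r,q}(S')$.

Fix a labeling $P'$ with the correct frequencies in each fiber, and condition on its being faithful. The conditional law of $S'$ has the following description. Take $t$ disjoint copies of $S^\star$. Compose each of the $d$ matchings, on both sides, with independent uniform permutations preserving fibers and labels. This is the correct law because these permutations act transitively on the matchings with the prescribed joint laws.

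Let $\mathsf E$ denote averaging over the classes of nodes with equal fiber and label. It preserves fractional assignments and fiber averages, and does not increase norms. Apply Lemma 4 to the permutations on side 0, conditionally on those on side 1. Then apply it to the permutations on side 1. With probability $1-o(1)$, every $B^\tau(p,p')$ on $S'$ differs from $B^\tau(\mathsf Ep,\mathsf Ep')$ on $S^\star$ by at most $\frac\lambda2\|p\|\|p'\|$ in case (M1), and by at most $\lambda/2$ in case (M2). Since $S^\star$ is $\lambda/2$-mixing, $S'$ is then $\lambda$-mixing.

Now remove the conditioning. The expected number of faithful labelings, counted only when the cover is $\lambda$-mixing, is at least $\exp(|S'|F(P)-O(\log t))$. Dividing by $q^{|S'|}$ and using Lemma 9,
$$\Pr[S'\text{ is }\lambda\text{-mixing and has a faithful labeling}]\ge\exp\big(-\tfrac14\lambda\ell|S'|-O(\log t)\big).$$
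For large $t$ this exceeds the bound $e^{-\ell|S'|}$ in (1) on the failure of (L). Hence some good cover of $S$ has a faithful labeling. This proves Proposition 2. ∎
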